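# Safe General Modules for $\mathcal{ALC}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general modules for $\mathcal{ALC}$ ontologies that say nothing about a given set of concept names. A general module for an ontology $\mathcal O$ and a signature $\Sigma$ is entailed by $\mathcal O$ and has the same consequences over $\Sigma$. It may also constrain other names, which is unwanted if these are confidential or belong to an importing ontology. We call a module *safe* for a set $\Theta$ of concept names if it entails no non-tautological axiom built from $\Theta$ and arbitrary role names. A safe general module can exist when no classical module is safe and there is no uniform interpolant. We show that, with fresh names permitted in the module, deciding existence is 4ExpTime-complete. If a safe general module exists, one of at most five-fold exponential length can be computed, and five-fold exponential length is sometimes necessary. Both lower bounds hold when $\Theta$ consists of a single name outside $\Sigma$.

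## 1 Introduction

Ontologies are often reused in parts. A user selects a signature $\Sigma$ and imports an ontology $\mathcal M$ that captures what a large ontology $\mathcal O$ says about $\Sigma$. Besides this *coverage*, reuse has a second classical requirement, *safety*: combining ontologies should not change the meaning of certain names [Cuenca Grau et al., 2008]. The same requirement arises when the owner of $\mathcal O$ wants to publish its content on $\Sigma$ without stating anything about a set $\Theta$ of other names.

*Deductive modules* achieve coverage with a subset of $\mathcal O$. There are finitely many candidates, and all of them may be unsafe. *Uniform interpolants* (UIs) use only names from $\Sigma$ and are as weak as coverage allows, but they need not exist. For $\mathcal{ALC}$, deciding their existence is 2ExpTime-complete, and their worst-case size is triple exponential [Lutz and Wolter, 2011]; see [Jung et al., 2025] for a survey. Import-by-query avoids publishing any axioms and offers an oracle instead [Cuenca Grau and Motik, 2012].

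*General modules* may consist of arbitrary consequences of $\mathcal O$. They were studied for $\mathcal{EL}$ by Nikitina and Glimm [2012] and for $\mathcal{ALC}$ by Yang et al. [2023]. The method of Yang et al. avoids the non-existence and the size of UIs by letting forgotten names return in its last step. The result may therefore say something about those names. This leads to a question that, to our knowledge, has not been considered: *is there a general module for $\Sigma$ that says nothing about $\Theta$?* Such a module may mention the names in $\Theta$, as long as no constraint on them alone follows.

There are infinitely many candidates, and the two requirements conflict. Strengthening a candidate helps coverage and harms safety. The usual approach to UIs, which collects all consequences up to a large enough role depth, is thus of no use.

Our method starts from the fact that a consequence of $\mathcal O$ can only impose constraints near a point where $\mathcal O$ is violated. Near such points, a module can use fresh names to enforce the $\Sigma$-consequences of $\mathcal O$. Elsewhere it must rely on a fixed finite summary, which we call an *interface* (Section 4). What remains is to decide whether some uniform distance can serve as "near" (Section 5). Section 6 shows that the resulting numbers of exponentials are optimal.

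The paper makes three contributions, all for safety as in Definition 2 and for modules that may use fresh names: 1) a characterization of when a safe general module exists, 2) a proof that this problem is 4ExpTime-complete, and 3) five-fold exponential upper and lower bounds on the length of such modules. Both complexity and size are two exponentials above those of uniform interpolation. The proofs are in the appendix.

## 2 Preliminaries

We use standard notation for $\mathcal{ALC}$ [Baader et al., 2017]. Concepts are built from $\top$ and concept names by $\neg$, $\sqcap$, $\sqcup$ and $\exists r$. We treat $\bot$, $\to$, $\leftrightarrow$ and $\forall r$ as abbreviations. For a finite set $R$ of role names, $\exists R.C$ stands for $\bigsqcup_{r\in R}\exists r.C$, and dually for $\forall R.C$. An *ontology* is a finite set of axioms $C\sqsubseteq D$. Its *length* $\lVert\mathcal O\rVert$ counts the occurrences of names and of $\top$, and $C_{\mathcal O}$ is the conjunction of all $C\to D$ with $C\sqsubseteq D\in\mathcal O$. A *signature* is a finite set of concept and role names. We put $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$.

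Elements of interpretations are called *points*. A *tree* is an interpretation whose edges form a rooted directed tree, with each edge in exactly one role. An ontology or interpretation is *over $R$* if it uses only roles from $R$. We use the finite model property of $\mathcal{ALC}$ ontologies and the invariance of $\Sigma$-concepts under $\Sigma$-bisimulations.

**Definition 1** (General module [Yang et al., 2023]). An ontology $\mathcal M$ is a *general module* for $\mathcal O$ and $\Sigma$ if $\mathcal O\models\mathcal M$ and $\mathcal M$ entails every $\Sigma$-axiom entailed by $\mathcal O$. It is a *deductive module* if also $\mathcal M\subseteq\mathcal O$, and a *uniform interpolant* if also $\mathit{sig}(\mathcal M)\subseteq\Sigma$.

Note that a general module may use names that do not occur in $\mathcal O$.

## 3 Safe General Modules

**Definition 2** (Safety). An ontology $\mathcal M$ is *safe* for a finite set $\Theta$ of concept names if every axiom that is entailed by $\mathcal M$ and has all its concept names in $\Theta$ is a tautology.

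In the terminology of Cuenca Grau and Motik [2012], $\mathcal M$ is deductively modular for $\Theta$ together with all role names.

**Example 1.** Let $\Sigma=\{A,r\}$, $\Theta=\{H\}$ and
$$\mathcal O_1=\{A\sqsubseteq H,\ H\sqsubseteq\exists r.H\},\qquad \mathcal O_2=\mathcal O_1\cup\{H\sqsubseteq B\}.$$
These ontologies have the same $\Sigma$-consequences and no UI [Lutz and Wolter, 2011, Example 3]. All their deductive modules contain $H\sqsubseteq\exists r.H$ and are unsafe. However, $\mathcal O_2$ entails
$$\mathcal M=\{A\sqsubseteq H\sqcap B,\ \ H\sqcap B\sqsubseteq\exists r.(H\sqcap B)\}.$$
Redefining $H$ as $H\sqcap B$ turns any model of $\mathcal M$ into one of $\mathcal O_2$, so $\mathcal M$ is a general module. It is safe because $A$ and $B$ can always be made empty.

Definition 2 covers all role names because a single unobserved role would let the module switch to a renamed copy of $\mathcal O$.

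**Proposition 1.** *Let $\Gamma\supseteq\mathit{sig}(\mathcal O)\cup\Sigma$ be a signature, and let $\mathcal O'$ result from $\mathcal O$ by renaming the names outside $\Sigma$ to fresh names outside $\Gamma$. There is a general module for $\mathcal O$ and $\Sigma$, of polynomial length, all of whose $\Gamma$-consequences follow from $\mathcal O'$.*

Safety has a convenient semantic form. A *$\Theta$-cover* of a finite tree $\mathcal T$ is a finite tree $\mathcal J$ with a root-preserving map $g$ to $\mathcal T$ such that, for all points $v$,

- $v$ and $g(v)$ agree on the names in $\Theta$, and
- for every role name $r$, the map $g$ sends the $r$-successors of $v$ onto those of $g(v)$.

**Lemma 1.** *(i) Let an ontology $\mathcal N$ and a finite tree $\mathcal T$ be over a finite set $R$. Then $\mathcal T$ has a $\Theta$-cover satisfying $\mathcal N$ iff its root is $(\Theta\cup R)$-bisimilar to a point in a model of $\mathcal N$.*

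*(ii) $\mathcal M$ is safe for $\Theta$ iff every finite tree has a $\Theta$-cover satisfying $\mathcal M$. If $\mathcal M$ is over $R$, it suffices to consider trees over $R$.*

**Lemma 2.** *Let $R$ be the set of role names in $\mathcal O$ and $\Sigma$. If there is a safe general module, then there is one over $R$.*

## 4 Characterizing Safe General Modules

In this section and the next, we fix $\mathcal O$, $\Sigma$, $\Theta$ and the set $R$ of Lemma 2, and all interpretations are over $R$. We assume that $\mathcal O$ is consistent, since otherwise no general module is safe.

### 4.1 Extension Sets

We recall the extension sets of Lutz and Wolter [2011] in a recursive form. We need them for an arbitrary ontology $\mathcal N$ and signature $\Xi$.

Let $\mathit{cl}$ consist of the subconcepts of $\mathcal N$ and the concept names in $\Xi$. The *type* $\mathit{tp}(v)$ is the set of members of $\mathit{cl}$ that hold at $v$. It is determined by the concept names of $v$ and the set of pairs $(r,\mathit{tp}(w))$ with $w$ an $r$-successor of $v$. A set of such pairs *fits* a type $t$ if, together with the concept names in $t$, it yields the type $t$.

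Let $\mathit{Tp}$ be the set of types realized in models of $\mathcal N$, which is computable in exponential time. Write $t\to_r t'$ if $C\in t'$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathit{cl}$.

Let $P$ be a set of pairs $(r,E)$ with $r\in\Xi$ and $E\subseteq\mathit{Tp}$. Its *profile* $\mathit{prof}(P)$ contains

- each $t\in\mathit{Tp}$ for which some $(r,E)\in P$ has no $t'\in E$ with $t\to_rt'$;
- each pair $(t,\exists r.C)\in\mathit{Tp}\times\mathit{cl}$ for which some $(r,E)\in P$ has a $t'\in E$ with $t\to_rt'$ and $C\in t'$.

Thus $\mathit{prof}(P)$ is the union of the profiles $\mathit{prof}(r,E)$ of its members. For a set $a\subseteq\Xi$ of concept names, let $\mathit{step}(a,P)$ contain those $t\in\mathit{Tp}$ such that

- the concept names from $\Xi$ in $t$ are exactly those in $a$,
- $t\notin\mathit{prof}(P)$, and
- $(t,\exists r.C)\in\mathit{prof}(P)$ for all $\exists r.C\in t$ with $r\in\Xi$.

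We also write $\mathit{step}(a,\pi)$ for a profile $\pi$. The operation is *monotone*: replacing each pair $(r,E)$ by one or more pairs $(r,E')$ with $E'\supseteq E$ can only enlarge the result.

Let $a(v)$ be the set of concept names from $\Xi$ that hold at $v$. Define
$$E_0(v)=\mathit{Tp},\qquad E_{j+1}(v)=\mathit{step}\big(a(v),\{(r,E_j(w))\mid r\in\Xi,\ w\text{ an }r\text{-successor of }v\}\big).$$
These sets decrease with $j$. Their final value is the *extension set* $E(v)$.

**Lemma 3.** *(i) An interpretation satisfies all $\Xi$-consequences of $\mathcal N$ iff $E(v)\ne\emptyset$ for all its points $v$.*

*(ii) If $v$ has finitely many successors, then $E(v)=\mathit{step}(a(v),\{(r,E(w))\})$, with $r$ and $w$ ranging as above.*

*(iii) The root $v$ of a finite tree has $E(v)\neq\emptyset$ iff it is $\Xi$-bisimilar to a point in a model of $\mathcal N$.*

Unless stated otherwise, we use these notions for $\mathcal N=\mathcal O$ and $\Xi=\Sigma$.

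### 4.2 Interfaces and Certificates

**Definition 3** (Clean point). A point is *faulty* if its type is not in $\mathit{Tp}$. It is *$k$-clean* if no faulty point is reachable from it in at most $k$ steps.

**Lemma 4.** *Let $\mathcal O\models\mathcal M$, where $\mathcal M$ is over $R$ and has role depth at most $m$. Then every $m$-clean point satisfies $C_{\mathcal M}$.*

**Example 2** (Example 1 cont'd). $\mathcal O_1$ has no safe general module. Suppose $\mathcal M$ is one, over $\{r\}$ and of role depth $m$. Take an $r$-path with $m+1$ edges and $H$ everywhere. It has a $\{H\}$-cover satisfying $\mathcal M$. Put the root of this cover into $A$. The root is $m$-clean, so by Lemma 4 we still have a model of $\mathcal M$. But $\mathcal O_1$ entails that every instance of $A$ starts an $r$-path with $m+2$ edges. For $\mathcal O_2$ the argument fails, because the cover can create faults by omitting $B$.

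A module thus cannot pass arbitrary information through a deep clean region. An interface records, for each type, which extension sets may occur in such a region. A *family* is a non-empty set of non-empty subsets of $\mathit{Tp}$ that is closed under supersets.

**Definition 4** (Interface). An *interface* $S$ assigns a family $S_t$ to each $t\in\mathit{Tp}$ such that the following holds. If $t\in\mathit{Tp}$ and $Q$ is a set of triples $(r,t',E)$ with $r\in R$, $t'\in\mathit{Tp}$ and $E\in S_{t'}$ whose pairs $(r,t')$ fit $t$, then
$$\mathit{step}\big(t\cap\Sigma,\ \{(r,E)\mid (r,t',E)\in Q,\ r\in\Sigma\}\big)\in S_t.$$

Let $F$ assign to each point a set of subsets of $\mathit{Tp}$. A *choice* at $v$ is obtained by selecting, for each $r\in\Sigma$ and each $r$-successor $w$ of $v$, one or more sets $E\in F(w)$, and collecting the pairs $(r,E)$. A non-faulty point $v$ is *low* if $F(v)\subseteq S_{\mathit{tp}(v)}$ and *high* if $F(v)\supseteq S_{\mathit{tp}(v)}$.

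**Definition 5** (Certificate). $F$ is an *$(S,k)$-certificate* if

- **(c1)** every $F(v)$ is a family that contains $\mathit{step}(a(v),P)$ for all choices $P$ at $v$;
- **(c2)** every $k$-clean point is low;
- **(c3)** every path of $k+1$ points that are all $k$-clean contains a high point.

**Lemma 5.** *For every general module $\mathcal M$ over $R$ of role depth at most $m$, there is an interface $S$ such that every finite tree satisfying $\mathcal M$ has an $(S,m)$-certificate.*

### 4.3 Constructing the Module

We represent $F$ by fresh concept names $L_E$ for $E\subseteq\mathit{Tp}$, where $L_E$ holds at $v$ iff $E\in F(v)$. Some choice at $v$ has profile $\pi$ iff $v$ satisfies all of the concepts
$$\forall r.\bigsqcup\{L_E\mid \mathit{prof}(r,E)\subseteq\pi\}\quad(r\in\Sigma),$$
$$\bigsqcup_{r\in\Sigma}\exists r.\bigsqcup\{L_E\mid x\in \mathit{prof}(r,E)\subseteq\pi\}\quad(x\in\pi).$$
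Let $\mathit{Ch}_\pi$ be their conjunction. Condition (c1) is then expressed by the conjunction $\mathit{Step}$ of

- $\neg L_\emptyset$, $L_{\mathit{Tp}}$, and $L_E\to L_{E'}$ for all $E\subseteq E'$;
- $(a\sqcap \mathit{Ch}_\pi)\to L_{\mathit{step}(a,\pi)}$ for all $a$ and $\pi$, reading $a$ as a conjunction of $\Sigma$-literals.

Disjunctions over $\mathit{Tp}$ give concepts $\mathit{Ok}$, $\mathit{Low}$ and $\mathit{High}$ for the non-faulty, low and high points. These three concepts and $\mathit{Step}$ have at most double exponential length. Further, let
$$\mathit{Clean}_0=\mathit{Ok},\qquad \mathit{Clean}_{j+1}=\mathit{Ok}\sqcap\forall R.\mathit{Clean}_j,$$
$$\mathit{Hit}_0=\neg\mathit{Clean}_k\sqcup\mathit{High},\qquad \mathit{Hit}_{j+1}=\mathit{Hit}_0\sqcup\forall R.\mathit{Hit}_j .$$
Then $F$ is an $(S,k)$-certificate iff $\mathit{Cert}=\mathit{Step}\sqcap(\mathit{Clean}_k\to\mathit{Low})\sqcap\mathit{Hit}_k$ holds everywhere. Our module demands $\mathit{Cert}$ only near faults:
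$$\mathcal M_{S,k}=\{\neg\mathit{Clean}_{k+1}\sqsubseteq(\forall R)^j.\mathit{Cert}\ \mid\ 0\le j\le k+1\}.$$

**Lemma 6.** *For every interface $S$ and every $k$, the ontology $\mathcal M_{S,k}$ is a general module for $\mathcal O$ and $\Sigma$.*

Lemmas 1, 2, 5 and 6 together give the characterization.

**Theorem 1.** *A consistent ontology $\mathcal O$ has a general module for $\Sigma$ that is safe for $\Theta$ iff there are an interface $S$ and a number $k$ such that every finite tree over $R$ has a $\Theta$-cover with an $(S,k)$-certificate. In this case, $\mathcal M_{S,k}$ is such a module.*

## 5 Computing Safe General Modules

There are finitely many interfaces, so it remains to deal with $k$. This is a limitedness problem of the kind studied by Kirsten [2004] and by Colcombet and Löding [2010]. To obtain the exact complexity, we solve it directly. We adapt the alternating-colour technique of Kupferman et al. [2009], which replaces a numerical bound by marks in the input.

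Let $\mathit{Mark}$, $D_0$, $D_1$ and $U$ be fresh concept names. A tree is *$h$-sparse* if any two marked points on a common branch have distance at least $h$. The ontology $\mathcal N_S$ consists of
$$\begin{aligned}
\top&\sqsubseteq \mathit{Step}\sqcap(\mathit{Low}\sqcup D_1),\\
D_0&\sqsubseteq\neg\mathit{Ok}\sqcup\exists R.(D_0\sqcap\neg\mathit{Mark}),\\
D_1&\sqsubseteq\neg\mathit{Ok}\sqcup\exists R.\big(D_0\sqcup(D_1\sqcap\neg\mathit{Mark})\big),\\
\mathit{Mark}&\sqsubseteq U,\qquad U\sqsubseteq\mathit{High}\sqcup D_1\sqcup\forall R.(U\sqcap\neg\mathit{Mark}).
\end{aligned}$$
Here $D_i$ promises a fault after at most $i$ further marks, and $U$ demands a high point or an instance of $D_1$ before the next mark. For $h\ge1$, call $S$ *$h$-good* if every $h$-sparse finite tree over $R$ has a $(\Theta\cup\{\mathit{Mark}\})$-cover satisfying $\mathcal N_S$.

**Lemma 7.** *If $S$ and $k$ satisfy the condition of Theorem 1, then $S$ is $(k+1)$-good. If $S$ is $h$-good, then $S$ and $2h$ satisfy that condition.*

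**Lemma 8.** *There is a number $h_0$, at most double exponential in $\lVert\mathcal N_S\rVert+|\Theta|$, such that $S$ is $h$-good for some $h$ iff it is $h_0$-good. Within time double exponential in the same quantity, one can compute $h_0$ and decide whether this is the case.*

**Theorem 2.** *There is a polynomial $p$ such that the following holds for $n=\lVert\mathcal O\rVert+|\Sigma|+|\Theta|$. Whether $\mathcal O$ has a general module for $\Sigma$ that is safe for $\Theta$ is decidable in time $\exp_4(p(n))$. If it has, then one of length at most $\exp_5(p(n))$, using fresh concept names, can be computed.*

## 6 Lower Bounds

Theorem 1 involves four alternating quantifiers: for every tree there is a cover such that, for every replacement of its deep clean parts, there is a matching model of $\mathcal O$. Our reduction uses all four. As in the lower bound for conservative extensions [Ghilardi et al., 2006], the tree encodes an alleged computation in which an error has to be found. The nested addresses follow the idea of Stockmeyer [1974], although we need no address counters.

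### 6.1 Row Systems and Addresses

We store all data in the role structure, which a safe module cannot constrain. A *label* $\Lambda$ is a concept $\exists r_\Lambda.\top$ with a role name of its own. To give a point this label, we attach an $r_\Lambda$-leaf to it. Let $\mathbf r=\{r_0,r_1\}$. The *cells* of a point $c$ are the points reachable from $c$ along $\mathbf r$, including $c$. Successors of cells are $\mathbf r$-successors unless another role is named.

A *row system* has a finite set of labels called *tiles*, a binary relation $V$ on tiles, and concepts $C_{\mathit{init}}$ and $C_{\mathit{loc}}$ built from tiles, Boolean operators and unnested $\exists\mathbf r$. Some tiles are declared *first* and some *last*, and $\mathit{First}$ and $\mathit{Last}$ are the corresponding disjunctions. We require the following.

- $C_{\mathit{init}}$ implies $\mathit{First}$.
- $C_{\mathit{loc}}$ implies that a cell has exactly one tile, that it has a successor unless it is last, and that each of its successors is first iff the cell itself is last.
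- $V$ never relates a last tile and a non-last tile.

First cells have *position* 0, and the position of any other cell is one more than that of its parent. A cell $y$ below $x$ is *in the same row as* $x$ if the path from $x$ to $y$, without $y$, has no last cell. It is *in the row after* $x$ if this path has exactly one last cell.

A *solution* is a finite tree of cells with $C_{\mathit{init}}$ at the root and $C_{\mathit{loc}}$ everywhere, in which $V$ relates the tiles of $x$ and $y$ whenever $y$ is in the row after $x$ and has the same position. Its *width* is its largest position plus one.

**Lemma 9.** *(i) For each language in 4ExpTime, one can map words in polynomial time to a row system and a unary number $n$ as follows. For words in the language, the system has a solution of width at most $\exp_3(n)$. For other words, it has no solution.*

*(ii) There is a row system whose solutions of width $N$ have at most $N2^N$ cells on each branch. For each $N\ge1$, it has a solution that is a path of $N2^N$ cells, with any prescribed roles from $\mathbf r$ on its edges.*

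Fix a row system and $n\ge1$. The *index* of a point is its valuation of further labels $I_1,\dots,I_{n+2}$. Using role names $\mathit{in}$ and $\mathit{out}$, define:

- $u\preceq_0v$ iff $u$ and $v$ have the same index;
- $u\preceq_{\ell+1}v$ iff there are no $\mathit{in}$-successor $u'$ of $u$ and $\mathit{out}$-successor $v'$ of $v$ with $u'\preceq_\ell v'$.

For $\ell\le2$, this relation depends only on the *descriptions* of $u$ and $v$. By these we mean their equivalence classes for concepts that are built from the $I_j$ and nest $\mathit{in}$ and $\mathit{out}$ at most twice. There are finitely many descriptions, and each is defined by a concept.

Let $\mathit{Ad}_0$ be the set of indices, and let $\mathit{Ad}_{\ell+1}$ consist of the subsets of $\mathit{Ad}_\ell$ of exactly half its size. An index is encoded by a point with that index. A member of $\mathit{Ad}_{\ell+1}$ is encoded by a point with an $\mathit{in}$-successor encoding each element and an $\mathit{out}$-successor encoding each non-element. Sets of equal size are comparable only if equal. By induction, $\preceq_\ell$ therefore holds between two encodings iff they encode the same member of $\mathit{Ad}_\ell$.

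Since $|\mathit{Ad}_{\ell+1}|\ge2^{|\mathit{Ad}_\ell|/2}$, we have $|\mathit{Ad}_2|\ge\exp_3(n)$. A solution of width at most $\exp_3(n)$ can thus be *addressed*: assign distinct members of $\mathit{Ad}_2$ to the positions, and let each cell encode the one for its position.

A point $c$ has an *error* if one of the following holds for its cells:

- **(e0)** $c$ violates $C_{\mathit{init}}$, or some cell violates $C_{\mathit{loc}}$;
- **(e1)** $x\not\preceq_2y$ for some first cells $x,y$;
- **(e2)** $x\preceq_2y$, and $x'\not\preceq_2y'$ for some non-first successors $x'$ of $x$ and $y'$ of $y$;
- **(e3)** $x\preceq_2y$, where $y$ is in the row after $x$ and $V$ does not relate their tiles;
- **(e4)** $x\preceq_2y$, where $y$ is strictly below $x$ in the same row.

**Lemma 10.** *In a finite tree, the cells of an error-free point form a solution whose width is at most the number of descriptions. The root of an addressed solution is error-free.*

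### 6.2 The Ontology

We first specify the ontology with greatest fixpoints. With a new role name $s$, let
$$C\mathbin{\mathsf W}D=\nu Z.\,D\sqcup(C\sqcap\exists\mathbf r.Z),\qquad \Diamond D=\top\mathbin{\mathsf W}D,\qquad \Box C=\nu Z.\,C\sqcap\forall\mathbf r.Z,$$
$$\mathit{Even}=\nu Z.\,\forall s.\bot\sqcup\exists s.\exists s.Z,\qquad \mathit{Odd}=\exists s.\mathit{Even}.$$
Following a maximal $s$-path shows that every point satisfies $\mathit{Even}$ or $\mathit{Odd}$.

Concept names $X_1,X_2,Y_1,Y_2$ serve as *pointers* to an error. They are *correct* at $c$ if

- $x\preceq_2y$ for all cells $x$ in $X_1$ and $y$ in $X_2$, and
- $u\preceq_1v$ whenever $u$ is an $\mathit{in}$-successor of a cell and lies in $Y_1$, and $v$ is an $\mathit{out}$-successor of a cell and lies in $Y_2$.

The following concept has one line for each kind of error:
$$\begin{aligned}
\mathit{Err}={}&\neg C_{\mathit{init}}\sqcup\Diamond\neg C_{\mathit{loc}}\\
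\sqcup{}&\big(\Diamond(\mathit{First}\sqcap\exists \mathit{in}.Y_1)\sqcap\Diamond(\mathit{First}\sqcap\exists \mathit{out}.Y_2)\big)\\
\sqcup{}&\big(\Diamond(X_1\sqcap\exists\mathbf r.(\neg \mathit{First}\sqcap\exists \mathit{in}.Y_1))\sqcap\Diamond(X_2\sqcap\exists\mathbf r.(\neg \mathit{First}\sqcap\exists \mathit{out}.Y_2))\big)\\
\sqcup{}&\textstyle\bigsqcup_{(\tau,\tau')\notin V}\Diamond\big(X_1\sqcap\tau\sqcap(\neg \mathit{Last}\mathbin{\mathsf W}(\mathit{Last}\sqcap\exists\mathbf r.(\neg \mathit{Last}\mathbin{\mathsf W}(X_2\sqcap\tau'))))\big)\\
\sqcup{}&\Diamond\big(X_1\sqcap\neg \mathit{Last}\sqcap\exists\mathbf r.(\neg \mathit{Last}\mathbin{\mathsf W}X_2)\big).
\end{aligned}$$

The ontology will check the pointers only at points selected by the parity of their $s$-paths. A module cannot see the parity of long paths, so it has to enforce correctness in full. For an index $\kappa$, let $[\kappa]$ say that a point has index $\kappa$, and put
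$$\begin{aligned}
\mathit{Test}_1(\kappa)={}&\Box\forall \mathit{in}.(Y_1\to\forall \mathit{in}.\mathit{Even})\sqcup\Box\forall \mathit{out}.(Y_2\to\forall \mathit{out}.\mathit{Even})\\
\sqcup{}&\big(\Diamond\exists \mathit{in}.(Y_1\sqcap\exists \mathit{in}.(\mathit{Odd}\sqcap[\kappa]))\sqcap\Diamond\exists \mathit{out}.(Y_2\sqcap\exists \mathit{out}.(\mathit{Odd}\sqcap\neg[\kappa]))\big),\\
\mathit{Test}_2(\kappa)={}&\Box(X_1\to\forall \mathit{in}.\mathit{Even})\sqcup\Box(X_2\to\forall \mathit{out}.\mathit{Even})\\
\sqcup{}&\big(\Diamond(X_1\sqcap\exists \mathit{in}.(\mathit{Odd}\sqcap\exists \mathit{in}.[\kappa]))\sqcap\Diamond(X_2\sqcap\exists \mathit{out}.(\mathit{Odd}\sqcap\exists \mathit{out}.[\kappa]))\big).
\end{aligned}$$

Let $\Sigma$ contain all role names used so far, a role name $\mathit{init}$, the role of one more label $\mathit{Bit}$, the four pointers, and concept names $\mathit{Go}$ and $\mathit{Guess}$. The construction has a parameter $\mathit{Alt}$, which is either $\bot$ or
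$$\Box\neg\mathit{Go}\sqcap\big((\mathit{Guess}\sqcap\Diamond(\forall\mathbf r.\bot\sqcap\mathit{Bit}))\sqcup(\neg\mathit{Guess}\sqcap\Diamond(\forall\mathbf r.\bot\sqcap\neg\mathit{Bit}))\big).\tag{1}$$
A point is *accepted* if it satisfies $\mathit{Alt}$, or satisfies $\mathit{Err}\sqcap\mathit{Test}_1(\kappa_1)\sqcap\mathit{Test}_2(\kappa_2)$ for some indices $\kappa_1,\kappa_2$.

We store the indices in new concept names $K^\ell_j$, and let $[K^\ell]$ be the conjunction of all $I_j\leftrightarrow K_j^\ell$. Let $\mathit{Const}=\nu Z.C$, where $C$ is the conjunction of $\forall\rho.Z$, $K_j^\ell\to\forall\rho.K_j^\ell$ and $\neg K_j^\ell\to\forall\rho.\neg K_j^\ell$ over all $\ell$, $j$ and $\rho\in\{r_0,r_1,\mathit{in},\mathit{out}\}$. Put
$$\varphi=\big(\mathit{Const}\sqcap\mathit{Err}\sqcap\mathit{Test}_1(K^1)\sqcap\mathit{Test}_2(K^2)\big)\sqcup\mathit{Alt}.$$

We remove fixpoints by fresh names, as in [Koopmann and Schmidt, 2013], but add a guard. Given a fixpoint concept $\psi$ and a concept $G$, take a fresh name $Q_Z$ for each subconcept $\nu Z.C$ of $\psi$. Let $(\cdot)^G$ replace $\nu Z.C$ and $Z$ by $Q_Z\sqcap G$. Let $\mathit{Def}^G(\psi)$ be the conjunction of all $(Q_Z\sqcap G)\to C^G$.

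With two new concept names $H$ and $\mathit{On}$, and with $G=\mathit{Go}\sqcap\mathit{On}$, we set $\Theta=\{H\}$ and
$$\mathcal O=\{\top\sqsubseteq\forall\mathit{init}.\varphi^H,\quad \top\sqsubseteq\mathit{Def}^H(\varphi),\quad \top\sqsubseteq\forall\mathit{init}.\neg G\sqcap\forall\mathbf r.\neg G\}.$$
This ontology is computable in polynomial time. Its last axiom gives a module a way to create faults along the cells, but not along $s$-paths.

**Lemma 11.** *Let $C_{\mathit{alt}}$ be a fixpoint-free $\Sigma$-concept that implies $\mathit{Alt}$. Suppose that in finite trees, every error-free point $c$ without cells in $\mathit{Go}$ satisfies $C_{\mathit{alt}}$ for some truth value of $\mathit{Guess}$ at $c$. Then $\mathcal O$ has a general module for $\Sigma$ that is safe for $\{H\}$.*

An *$m$-probe* is a finite tree, with $H$ empty, obtained from an addressed solution as follows. Attach the solution below a new root by an $\mathit{init}$-edge. Attach an $s$-path with $2m$ edges to every $\mathit{in}$- or $\mathit{out}$-successor. Give the label $\mathit{Bit}$ to any set of cells.

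**Lemma 12.** *Let $\mathcal M$ be a general module for $\mathcal O$ and $\Sigma$ of role depth at most $m$. If a $\{H\}$-cover of an $m$-probe satisfies $\mathcal M$, then all $\mathit{init}$-successors of its root satisfy $\mathit{Alt}$.*

Taking $\mathit{Alt}=\bot$ gives the complexity bound, and taking (1) gives the size bound.

**Theorem 3.** *Deciding whether an $\mathcal{ALC}$ ontology has a general module for $\Sigma$ that is safe for $\Theta$ is 4ExpTime-complete. Hardness holds already for $\Theta=\{H\}$ with $H\notin\Sigma$.*

**Theorem 4.** *For $n\geq1$, there are ontologies $\mathcal O_n$ of length $O(n)$ and signatures $\Sigma_n\not\ni H$ of size $O(n)$ such that $\mathcal O_n$ has a general module for $\Sigma_n$ that is safe for $\{H\}$, and every such module has length at least $\exp_5(n)$.*

## 7 Conclusion

Every ontology is a general module of itself, so coverage alone raises no problem of existence or size. We showed that this changes once the module has to be safe for one concept name, together with all role names. Existence becomes 4ExpTime-complete, and the shortest module can be five-fold exponential. In return, safe general modules are available in cases where neither a safe deductive module nor a UI is.

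Our construction uses fresh concept names, as Definition 1 permits. We leave open whether existence remains decidable if the module must stay within $\mathit{sig}(\mathcal O)$. It would also be useful to find practical sufficient conditions, for instance by adding guards as in Example 1 to the definer substitution of Yang et al. [2023].

## A Proofs

### A.1 Proof of Proposition 1

Let $R$ consist of the role names in $\mathcal O$ and $\Sigma$, and $R'$ of those in $\mathcal O'$ and $\Sigma$. With a fresh role name $s$, put $\mathit{Flag}=\exists s.\neg C_{\mathcal O}$ and
$$\mathcal M=\{\neg\mathit{Flag}\sqsubseteq C_{\mathcal O}\sqcap\forall R.\neg\mathit{Flag},\ \ \mathit{Flag}\sqsubseteq C_{\mathcal O'}\sqcap\forall R'.\mathit{Flag}\}.$$
In models of $\mathcal O$, the concept $\mathit{Flag}$ is empty, so $\mathcal O\models\mathcal M$. In a model of $\mathcal M$, each point generates a model of $\mathcal O$ along $R$ or a model of $\mathcal O'$ along $R'$. Hence $\mathcal M$ is a general module.

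Suppose $\mathcal M$ entails a $\Gamma$-axiom $\alpha$ that fails in a model $\mathcal I$ of $\mathcal O'$. Since $\mathcal O\models\alpha$, some point of $\mathcal I$ violates $C_{\mathcal O}$. Interpreting $s$ as the total relation makes $\mathit{Flag}$ hold everywhere. This gives a model of $\mathcal M$ that violates $\alpha$, a contradiction. ∎

### A.2 Proofs of Lemmas 1 and 2

*Lemma 1(i).* A covering map is a bisimulation. For the converse, note that the $(\Theta\cup R)$-bisimulation class of the root of $\mathcal T$ is defined by a $(\Theta\cup R)$-concept $\chi_{\mathcal T}$. If this concept is satisfiable with respect to $\mathcal N$, it holds at a point $u$ of a finite model $\mathcal I$.

Consider the paths of bisimilar pairs in $\mathcal T\times\mathcal I$ that start at the pair of the root and $u$. They form a finite tree, whose concept names we take from $\mathcal I$. This tree covers $\mathcal T$. It satisfies $\mathcal N$, since the projection to $\mathcal I$ is a bisimulation for all names in $\mathcal N$.

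*Lemma 1(ii).* If $\mathcal M$ is safe, it does not entail $\chi_{\mathcal T}\sqsubseteq\bot$. So (i) applies, with $R$ containing the roles of $\mathcal T$ and $\mathcal M$. Conversely, a non-tautology with concept names in $\Theta$ fails in some finite tree, and hence in all its $\Theta$-covers.

For the last claim, use induction on $\mathcal T$. Cover the part reachable from the root along $R$. Then, for each point $v$ of this cover and each edge outside $R$ that leaves $g(v)$, attach to $v$ by the same role a cover of the subtree below that edge. The new edges are irrelevant to $\mathcal M$. ∎

*Lemma 2.* Obtain $\mathcal M'$ from a safe general module $\mathcal M$ by replacing each $\exists s.C$ with $s\notin R$ by $\bot$. An interpretation satisfies $\mathcal M'$ iff it satisfies $\mathcal M$ after all roles outside $R$ are emptied. Emptying these roles affects neither $\mathcal O$ nor $\Sigma$-axioms, so $\mathcal M'$ is a general module. Covers of trees over $R$ are over $R$, so $\mathcal M'$ is safe by Lemma 1(ii). ∎

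### A.3 Proof of Lemma 3

Let $v\simeq_0u$ always hold. Let $v\simeq_{j+1}u$ hold if $a(v)=a(u)$ and, for each $r\in\Xi$, every $r$-successor of either point is $\simeq_j$-related to an $r$-successor of the other. We show by induction that $t\in E_j(v)$ iff $v\simeq_ju$ for some point $u$ of type $t$ in a model of $\mathcal N$.

The case $j=0$ and the direction from right to left follow directly from the definitions. Let $t\in E_{j+1}(v)$. Create a point $u$ with the concept names of $t$, and give it the following successors, taken from disjoint models of $\mathcal N$.

- For $r\in\Xi$ and each $r$-successor $w$ of $v$, add a point $\simeq_j$-related to $w$ whose type $t'$ satisfies $t\to_rt'$.
- For each $\exists r.C\in t$ with $r\in\Xi$, add such a point, for some $w$, with $C\in t'$.
- For roles outside $\Xi$, copy the successors of some realization of $t$.

The first two kinds exist by the definition of $\mathit{step}$ and the induction hypothesis. Then $u$ has type $t$, the result is a model of $\mathcal N$, and $v\simeq_{j+1}u$.

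The relation $\simeq_j$ preserves $\Xi$-concepts of role depth less than $j$, and each of its classes is defined by a $\Xi$-concept. This gives (i). Claim (ii) follows by choosing $j$ so large that $E_j$ is stable at $v$ and its successors. For the root of a tree of depth less than $j$, the relation $\simeq_j$ is $\Xi$-bisimilarity, which gives (iii). ∎

### A.4 Proofs of Lemmas 4 and 5

*Lemma 4.* Unravel the interpretation at an $m$-clean point $v$ and cut it at depth $m$. Let each point $w$ at depth $m$ keep its concept names, and give it the successors of a point of type $\mathit{tp}(w)$ in a model of $\mathcal O$. No type changes, so all types lie in $\mathit{Tp}$. The result thus satisfies $\mathcal O$, and hence $\mathcal M$. Its root agrees with $v$ on all concepts of role depth at most $m$. ∎

*Lemma 5.* A *$t$-filler* is a finitely branching tree that satisfies $\mathcal M$ and has an $m$-clean root of type $t$. Let $S_t$ consist of all supersets of extension sets of roots of $t$-fillers. Unravelling a finite model of $\mathcal O$ gives a $t$-filler for each $t\in\mathit{Tp}$. By Lemma 3(i), $\emptyset\notin S_t$. So $S_t$ is a family.

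Let $t$ and $Q$ be as in Definition 4. For each $(r,t',E)\in Q$, take a $t'$-filler whose extension set is contained in $E$, and attach it by $r$ to a new root with the concept names of $t$. This root has type $t$ and is $m$-clean. By Lemma 4, we obtain a $t$-filler. Lemma 3(ii) and monotonicity now show that $S$ is an interface.

Let $\mathcal J$ be a finite tree satisfying $\mathcal M$. Call a point *buried* if it and all its ancestors within distance $m$ are $m$-clean. Define $F$ from the leaves upwards. If $v$ is buried, put $F(v)=S_{\mathit{tp}(v)}$. Otherwise, let $F(v)$ consist of the supersets of all $\mathit{step}(a(v),P)$ with $P$ a choice at $v$. Every $F(v)$ is non-empty.

We define two kinds of trees by simultaneous recursion.

- A *variant* of $v$ has a root with the concept names of $v$. For each role $r$ and each $r$-successor $w$ of $v$, a finite non-empty set of substitutes for $w$ is attached to this root by $r$.
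- A *substitute* for $w$ is a $\mathit{tp}(w)$-filler if $w$ is buried, and a variant of $w$ otherwise.

The subtree at $w$ is itself a substitute for $w$, so substitutes exist.

**Claim 1.** *Each variant of $v$ satisfies $\mathcal M$. Its root has type $\mathit{tp}(v)$ and, for $j\le m$, is $j$-clean if $v$ is.*

Use induction on the height of $v$. Fillers have the corresponding properties by definition, so the statements on types and cleanness follow at once. It remains to check $C_{\mathcal M}$ at the root. If $v$ is $m$-clean, then so is the root, and Lemma 4 applies. Otherwise, no point within distance $m$ below $v$ is buried. Down to depth $m$, the variant then arises only by duplicating points. So its root agrees with $v$ on $C_{\mathcal M}$.

**Claim 2.** *For each choice $P$ at $v$, some variant of $v$ has an extension set contained in $\mathit{step}(a(v),P)$.*

For a successor $w$ of $v$, each $E\in F(w)$ contains the extension set of a substitute for $w$. This holds by the definition of $S$ if $w$ is buried, and by induction otherwise. Attach such a substitute for each set selected by the choice, and any substitute for each successor along a role outside $\Sigma$. Then apply Lemma 3(ii) and monotonicity.

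By both claims and Lemma 3(i), $\mathit{step}(a(v),P)$ is never empty, so every $F(v)$ is a family. If $v$ is $m$-clean, its variants are $\mathit{tp}(v)$-fillers, and so $\mathit{step}(a(v),P)\in S_{\mathit{tp}(v)}$. This proves (c2), and (c1) at buried points. At other points, (c1) holds by definition. Finally, the last point on a path of $m+1$ points that are all $m$-clean is buried and thus high. This proves (c3). ∎

### A.5 Proof of Lemma 6

Models of $\mathcal O$ have no faulty points, so $\mathcal O\models\mathcal M_{S,k}$.

Take a model of $\mathcal M_{S,k}$, and read $F$ off the names $L_E$. Call $v$ *anchored* if there is a path $v_0,\dots,v_l=v$, with $l\ge0$, such that $v_0$ is not $(k+1)$-clean and $v_1,\dots,v_{l-1}$ are $k$-clean and not high. If $l\ge1$, then $\mathit{Hit}_k$ holds at $v_1$, which forces $l\le k+1$. So every anchored point satisfies $\mathit{Cert}$. Moreover, all successors of an anchored point are anchored, unless that point is both $(k+1)$-clean and high.

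We prove by induction on $j$:

- $(\alpha_j)$: $E_j(v)\in S_{\mathit{tp}(v)}$ for all $k$-clean $v$;
- $(\beta_j)$: $E_j(v)\in F(v)$ for all anchored $v$.

Both hold for $j=0$, since every family contains $\mathit{Tp}$. Assume both for $j$.

1. Let $v$ be $(k+1)$-clean. Its successors are $k$-clean, so $(\alpha_j)$ and Definition 4 give $E_{j+1}(v)\in S_{\mathit{tp}(v)}$.
2. Let $v$ be anchored. If it is $(k+1)$-clean and high, then Item 1 gives $E_{j+1}(v)\in F(v)$. Otherwise its successors are anchored. By $(\beta_j)$, the pairs $(r,E_j(w))$ then form a choice at $v$, and $\mathit{Step}$ gives $E_{j+1}(v)\in F(v)$. This proves $(\beta_{j+1})$.
3. Let $v$ be $k$-clean but not $(k+1)$-clean. It is anchored and therefore low. By Item 2, $E_{j+1}(v)\in F(v)\subseteq S_{\mathit{tp}(v)}$. Together with Item 1, this proves $(\alpha_{j+1})$.

Every point is $k$-clean or anchored, so no $E_j(v)$ is empty. By Lemma 3(i), the model satisfies all $\Sigma$-consequences of $\mathcal O$. ∎

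### A.6 Proofs of Lemmas 7 and 8 and Theorem 2

*Lemma 7.* Let $\mathcal T$ be $(k+1)$-sparse, and take a $\Theta$-cover with an $(S,k)$-certificate. Pull the marks back along the covering map. The cover is then $(k+1)$-sparse as well. Interpret the names $L_E$ by the certificate, and the remaining names as follows.

- $D_i$ holds at $v$ if some path from $v$ to a faulty point has at most $i$ marked points other than $v$.
- $U$ holds at $v$ if every path from $v$ to a marked point $v'\ne v$ contains a high point or an instance of $D_1$ before $v'$.

The axioms with $D_0$, $D_1$ or $U$ on the left hold by these definitions. By sparseness, every point that is not $k$-clean lies in $D_1$. So the first axiom follows from (c1) and (c2). A path between two marked points has at least $k+1$ points before its end. Hence (c3) gives $\mathit{Mark}\sqsubseteq U$.

Conversely, let $S$ be $h$-good. In a given finite tree, mark the points whose depth is divisible by $h$, and take a cover satisfying $\mathcal N_S$. Condition (c1) holds by $\mathit{Step}$. Since the cover is finite, each instance of $D_1$ reaches a fault while passing at most one further mark, and thus in fewer than $2h$ steps. So $2h$-clean points are not in $D_1$, which gives (c2). A path of $2h+1$ points contains two marked points. The axioms for $U$ force a high point or an instance of $D_1$ on it, which gives (c3). ∎

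*Lemma 8.* In this proof, types and extension sets refer to $\mathcal N=\mathcal N_S$ and $\Xi=\Theta\cup\{\mathit{Mark}\}\cup R$. The *value* of a finite tree is the extension set of its root. By Lemmas 1(i) and 3(iii), $S$ is $h$-good iff no $h$-sparse tree has the value $\emptyset$.

For $\mathcal W\subseteq2^{\mathit{Tp}}$, let
$$\Phi(\mathcal W)=\{\mathit{step}(a,P)\mid \mathit{Mark}\notin a,\ P\subseteq R\times\mathcal W\}.$$
Define $\Psi(\mathcal W)$ in the same way with $\mathit{Mark}\in a$. Let $\Phi^*(\mathcal W)$ be the least superset of $\mathcal W$ closed under $\Phi$.

Suppose $\mathcal W$ is the set of values of some class of trees with marked roots. By Lemma 3(ii), $\Phi^i(\Phi^*(\mathcal W))$ is the set of values of the trees whose topmost marked points, if any, have depth at least $i$ and are roots of trees in that class. By induction on the number of marks on a branch, the values of $h$-sparse trees with a marked root form the least fixpoint $\mathcal W_h$ of
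$$\mathcal W\mapsto\Psi\big(\Phi^{h-1}(\Phi^*(\mathcal W))\big).\tag{2}$$
The values of all $h$-sparse trees form the set $\Phi^*(\mathcal W_h)$.

The operator $\Phi$ is monotone, and $\Phi(\Phi^*(\mathcal W))\subseteq\Phi^*(\mathcal W)$. So the sets $\Phi^i(\Phi^*(\mathcal W))$ decrease with $i$ and are constant for $i\ge2^{|\mathit{Tp}|}$. Hence (2) is the same operator for all $h\ge h_0:=2^{|\mathit{Tp}|}+1$. Since $h$-good implies $h'$-good for $h'\ge h$, the first claim follows.

To evaluate $\Phi$ or $\Psi$, close the profiles $\mathit{prof}(r,E)$ with $E\in\mathcal W$ under unions, including the empty union, and apply $\mathit{step}$. There are double exponentially many profiles and values. Computing $\Phi^*(\mathcal W_{h_0})$ takes a number of evaluations polynomial in $2^{|\mathit{Tp}|}$. ∎

*Theorem 2.* Reject if $\mathcal O$ is inconsistent. Otherwise, there are triple exponentially many candidates for $S$, and Definition 4 can be checked for each in triple exponential time. Each $\mathcal N_S$ has double exponential length. By Theorem 1 and Lemmas 7 and 8, existence is decidable in four-fold exponential time.

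If $S$ is $h_0$-good, then $\mathcal M_{S,2h_0}$ is a safe general module. Its length is at most $(|R|+2)^{O(h_0)}$ times a double exponential in $n$, and $h_0$ is at most four-fold exponential. ∎

### A.7 Proofs of Lemmas 9 and 10

*Lemma 9(i).* Every language in 4ExpTime is accepted by an alternating Turing machine in space $\exp_3(n)$, with $n$ polynomial in the input length [Chandra et al., 1981]. We assume one tape and two numbered transitions from each non-halting configuration. Acceptance means that there is a finite accepting computation tree.

Rows represent configurations. A tile records the contents of a tape cell and its two neighbours, including head and border symbols. It also records the current state and the number of the transition that produced the configuration. The initial row uses separate tiles, numbered up to the end of the input, so that $C_{\mathit{init}}$ and $C_{\mathit{loc}}$ can enforce the input followed by blanks.

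The concept $C_{\mathit{loc}}$ states that consecutive tiles of a row overlap correctly and record the same state and transition. It also states that the recorded state agrees with the head symbol and is not rejecting. A last cell must have successors for both transitions in a universal state, for some transition in an existential state, and none in an accepting state.

The relation $V$ states that the centre of the second tile results from the first tile by the transition recorded in the second, and that the head does not leave the row.

An accepting computation tree gives a solution of width $\exp_3(n)$. Conversely, in any solution, the rows on a branch have equal length because $V$ respects last tiles. Following one path through each row then gives an accepting computation tree.

*Lemma 9(ii).* Rows represent binary numbers. A tile records a bit $b$, a carry $c$, and whether it is first or last. First cells have carry 1, and the next cell of a row has carry $b\wedge c$. The relation $V$ requires the bit $b\oplus c$ in the next row. A last cell has a successor iff $b\wedge c=0$. On each branch, the rows therefore have equal length and count upwards until all bits are 1. Starting from 0 gives the required path. ∎

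*Lemma 10.* Assume that there is no error. By the absence of (e0), (e1) and (e2), induction on the position gives $x\preceq_2y$ for all cells $x,y$ of equal position, including $x=y$. By the absence of (e3), the cells form a solution. Suppose $y$ were strictly below $x$ in the same row and had the same description. Then $x\preceq_2x$ would give $x\preceq_2y$, which is (e4). This bounds the width.

In an addressed solution, $x\preceq_2y$ holds iff $x$ and $y$ have the same position. This excludes all errors. ∎

### A.8 Proofs of Lemmas 11 and 12

We begin with four observations.

**(F1) Fixpoints.** All fixpoint subconcepts that we use are closed and occur positively. If $\mathit{Def}^G(\psi)$ holds everywhere, then $\psi^G$ implies $\psi$, by coinduction from the innermost fixpoint outwards. If $G$ holds everywhere and each $Q_Z$ is interpreted as its fixpoint, then $\mathit{Def}^G(\psi)$ holds everywhere and $\psi^G$ is equivalent to $\psi$. Suppose that fixpoints and their variables occur in $\psi$ under no role restrictions other than those for $\mathbf r$. Then, for evaluation at $c$, "everywhere" can be replaced by "at all cells of $c$".

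**(F2) Acceptance.** *An interpretation in which all $\mathit{init}$-successors are accepted satisfies all $\Sigma$-consequences of $\mathcal O$. For finite trees, the converse holds as well.*

Acceptance is invariant under $\Sigma$-bisimulations. For the first statement, unravel the interpretation at any point. The regions reachable from distinct $\mathit{init}$-successors along $\mathbf r$, $\mathit{in}$ and $\mathit{out}$ are now disjoint. On each region, let the names $K_j^\ell$ store suitable indices $\kappa_1,\kappa_2$. Make $H$ hold everywhere and $\mathit{On}$ nowhere. By (F1), we obtain a model of $\mathcal O$.

For the converse, Lemma 3(i) and (iii) show that each point of the tree is $\Sigma$-bisimilar to a point in a model of $\mathcal O$. By (F1), all $\mathit{init}$-successors in such a model satisfy $\varphi$, and so they are accepted.

**(F3) Pointers.** *A point $c$ of a finite tree has an error iff the pointers can be placed so that they are correct at $c$ and $c$ satisfies $\mathit{Err}$.*

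Given an error, use the pointers on its witnesses only. A statement $x\preceq_2y$ is witnessed by putting $x$ into $X_1$ and $y$ into $X_2$. A statement $x\not\preceq_2y$ is witnessed by an $\mathit{in}$-successor $u$ of $x$ and an $\mathit{out}$-successor $v$ of $y$ with $u\preceq_1v$, which we put into $Y_1$ and $Y_2$. Conversely, in a finite tree every $\mathsf W$ reaches its goal. With correct pointers, each line of $\mathit{Err}$ then yields the corresponding error.

**(F4) Tests.** *In any interpretation, if the pointers are correct at $c$, then for each $\ell\in\{1,2\}$ the point $c$ satisfies $\mathit{Test}_\ell(\kappa)$ for some $\kappa$.*

Let $\mathit{In}_\ell$ and $\mathit{Out}_\ell$ be the sets of points at which the first and the second disjunct of $\mathit{Test}_\ell$, respectively, demand $\mathit{Even}$. By the definition of $\preceq_\ell$, correctness means that
$$u\not\preceq_{\ell-1}v\quad\text{for all }\ell\in\{1,2\},\ u\in\mathit{In}_\ell,\ v\in\mathit{Out}_\ell.\tag{3}$$
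If the first two disjuncts fail, there are $u\in\mathit{In}_\ell$ and $v\in\mathit{Out}_\ell$ that satisfy $\mathit{Odd}$. For $\ell=1$, let $\kappa$ be the index of $u$, which by (3) is not that of $v$. For $\ell=2$, condition (3) gives an $\mathit{in}$-successor of $u$ and an $\mathit{out}$-successor of $v$ with a common index $\kappa$. In both cases the third disjunct holds.

*Lemma 11.* Correctness of the pointers is expressed by the conjunction $\mathit{Cor}$ of the following concepts, where $\delta,\delta'$ range over descriptions:
$$\Box\neg(X_1\sqcap\delta)\sqcup\Box\neg(X_2\sqcap\delta')\qquad(\delta\not\preceq_2\delta'),$$
$$\Box\neg\exists\mathit{in}.(Y_1\sqcap\delta)\sqcup\Box\neg\exists\mathit{out}.(Y_2\sqcap\delta')\qquad(\delta\not\preceq_1\delta').$$
Let $\psi=\mathit{Err}\sqcap\mathit{Cor}$, and translate it with names $Q_Z$ distinct from those for $\varphi$. Let $\mathcal M$ consist of
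$$\top\sqsubseteq\forall\mathit{init}.(\varphi^H\sqcup\psi^G\sqcup C_{\mathit{alt}}),\qquad \top\sqsubseteq\mathit{Def}^H(\varphi),$$
$$\top\sqsubseteq\forall\mathit{init}.\mathit{Def}^G(\psi)\sqcap\forall\mathbf r.\mathit{Def}^G(\psi).$$
Since $\neg G$ implies $\mathit{Def}^G(\psi)$, we have $\mathcal O\models\mathcal M$. In a model of $\mathcal M$, each $\mathit{init}$-successor satisfies $\varphi$, $\psi$ or $C_{\mathit{alt}}$ by (F1). It is accepted in each case, using (F4) for $\psi$. By (F2), $\mathcal M$ is a general module.

For safety, take a finite tree. Keep $H$ and empty all other concept names. The names $Q_Z$ for $\varphi$ remain empty, so $\mathit{Def}^H(\varphi)$ holds. The regions of distinct $\mathit{init}$-successors $c$ are disjoint, and we treat them separately.

If $c$ has an error, place the pointers by (F3), make $G$ hold at its cells, and interpret the names for $\psi$ there as their fixpoints. Then $c$ satisfies $\psi^G$, and its cells satisfy $\mathit{Def}^G(\psi)$. At all points that are not such cells, $G$ is false, so $\mathit{Def}^G(\psi)$ holds there too. Finally, working upwards, choose $\mathit{Guess}$ at each error-free $c$ so that $C_{\mathit{alt}}$ holds. The result is a $\{H\}$-cover satisfying $\mathcal M$, and Lemma 1(ii) applies. ∎

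*Lemma 12.* Let $\mathcal J$ be the cover, and suppose that an $\mathit{init}$-successor $c$ of its root violates $\mathit{Alt}$. By (F2), $c$ is accepted, so it satisfies $\mathit{Err}$. The covering map would send an error of $c$ to an error of the addressed solution. So $c$ is error-free by Lemma 10, and by (F3) the pointers are not correct. By (3), there are $\ell$, $u\in\mathit{In}_\ell$ and $v\in\mathit{Out}_\ell$ with $u\preceq_{\ell-1}v$.

Obtain $\mathcal J'$ by extending every maximal $s$-path from $u$ or $v$ by one point without concept names. We claim that $\mathcal J'\models\mathcal M$. The subtree at any $s$-successor has only $s$-edges and no instance of $H$. It thus satisfies $\mathcal O$, and hence $\mathcal M$. From any other point, a new edge is reached only after at least $2m$ steps, so the truth of $C_{\mathcal M}$ there is unchanged.

In $\mathcal J'$, neither $u$ nor $v$ satisfies $\mathit{Even}$, so the first two disjuncts of $\mathit{Test}_\ell(\kappa)$ fail at $c$. Also, $u$ is the only $\mathit{in}$-successor and $v$ the only $\mathit{out}$-successor that satisfies $\mathit{Odd}$. The third disjunct would therefore give $u\not\preceq_{\ell-1}v$, so it fails for every $\kappa$. Since $\mathit{Alt}$ does not mention $s$, it still fails at $c$. Hence $c$ is not accepted in $\mathcal J'$, which contradicts (F2). ∎

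### A.9 Proofs of Theorems 3 and 4

*Theorem 3.* The upper bound is Theorem 2. For hardness, apply the construction with $\mathit{Alt}=\bot$ to the row system of Lemma 9(i).

If the word is not in the language, then by Lemma 10 no point of a finite tree is error-free. Lemma 11 with $C_{\mathit{alt}}=\bot$ gives a safe general module.

If the word is in the language, there is an $m$-probe for every $m$. By Lemma 1(ii), a safe general module of role depth $m$ would hold in a $\{H\}$-cover of this probe. This contradicts Lemma 12. Since 4ExpTime is closed under complement, hardness follows. ∎

*Theorem 4.* Let $\mathcal O_n$ and $\Sigma_n$ result from the row system of Lemma 9(ii), with $\mathit{Alt}$ as in (1). Since the row system is fixed, both have size $O(n)$.

By Lemmas 9(ii) and 10, there is a number $d$ such that no error-free point of a finite tree starts an $\mathbf r$-path with $d$ edges. Let $C_{\mathit{alt}}$ state that there is no such path and that $\mathit{Alt}$ holds. Unfolding $\Box$ and $\Diamond$ to depth $d$ makes this concept fixpoint-free. The hypothesis of Lemma 11 is met by setting $\mathit{Guess}$ according to the label $\mathit{Bit}$ of any cell without successors. So a safe general module exists.

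Let $\mathcal M$ be any safe general module, of role depth $m$. Put $N=\exp_3(n)$ and $e=N2^N-1\ge\exp_4(n)$. To each occurrence of a restriction $\exists\rho.C$ in $\mathcal M$, assign the word formed by the roles of the enclosing restrictions, from the outside in, followed by $\rho$. In a tree, the truth of $C_{\mathcal M}$ at the root depends only on the root and the points reached from it along assigned words.

We claim that $\mathit{init}\cdot w$ is assigned for every $w\in\{r_0,r_1\}^e$. Suppose this fails for some $w$. Take the $m$-probe whose solution is the path of width $N$ with roles $w$, and in which no cell has the label $\mathit{Bit}$. By safety, it has a $\{H\}$-cover $\mathcal J\models\mathcal M$. By Lemma 12, no cell of an $\mathit{init}$-successor in $\mathcal J$ lies in $\mathit{Go}$, and no $\mathit{init}$-successor lies in $\mathit{Guess}$.

Obtain $\mathcal J'$ by giving the label $\mathit{Bit}$ to all points reached along $\mathit{init}\cdot w$, using new leaves without concept names. These leaves are not reached along an assigned word, so the root still satisfies $C_{\mathcal M}$. Each proper subtree has no $\mathit{init}$-edge, no instance of $H$ and no $\mathbf r$-successor in $\mathit{Go}$. It therefore satisfies $\mathcal O_n$, and hence $\mathcal M$. Thus $\mathcal J'\models\mathcal M$.

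But $\mathcal J'$ covers the $m$-probe whose final cell has the label $\mathit{Bit}$. By Lemma 12, its $\mathit{init}$-successors lie in $\mathit{Guess}$, a contradiction.

Distinct words belong to distinct occurrences of role names. Hence $\lVert\mathcal M\rVert\ge2^e\ge\exp_5(n)$. ∎
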